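\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bh}{\mathbf h}
\newcommand{\bv}{\mathbf v}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\dd}{\mathrm d}

\title{A short proof of strong fully lifted random duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Stojnic's \emph{strong stationarized fully lifted (sfl) random duality}. Under an assumption called the complete sfl RDT frame, it identifies the typical value of a Gaussian linearly constrained program with a stationary value of a decoupled dual. The original derivation rests on two companion papers and on a formal zero-temperature limit. We give a self-contained proof. All the interpolation derivatives come from differentiating a single product, and the zero-temperature limit comes from the concavity of a function of one variable. The proof also gives a formula for the duality gap and covers a regime that the original derivation overlooks.
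\end{abstract}

\noindent{\bf Index Terms: Random optimization problems; Gaussian interpolation; Fully lifted random duality.}

\section{Introduction}

Given $f:\mR^n\to\mR$, a set $\cX\subseteq\mR^n$, and matrices $A\in\mR^{m_1\times n}$, $B\in\mR^{m_2\times n}$ with independent standard normal entries, consider the program
\begin{equation}\label{eq:prog}
\min_{\bx\in\cX} f(\bx)\qquad\text{subject to}\qquad A\bx=0,\quad B\bx\le 0 .
\end{equation}
Gordon's inequality \cite{Gor} bounds its typical value from below. Stojnic's random duality theory (RDT) shows that the bound is tight under strong deterministic duality \cite{StoRDT}, and his partial lifting improves it in other cases \cite{StoNeg}. The main result of \cite{Sto}, Theorem 3 there, gives the exact value without convexity, assuming the \emph{complete sfl RDT frame}.

That result depends on \cite{StoA,StoB}, which compute the derivatives of an interpolating function term by term, at the lowest levels of lifting and then in general. We keep Stojnic's interpolation and his idea of following a stationary path, since the hypothesis is phrased in these terms. We replace the computations by one identity (Theorem \ref{thm:diff}), and the formal passage to zero temperature by a concavity argument (Theorem \ref{thm:zero}). No result of \cite{Sto,StoA,StoB} is used.

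Differentiating nested Gaussian means under a tilted law goes back to Guerra \cite{Gue}. The closest recent work is by Bosch \cite{Bos}. His Proposition 4.1 contains the non-lifted case of Theorem \ref{thm:diff}, including the cancellation on pairs that share $\bx$, and he derives from it a gap formula for Gordon's inequality. Stationary paths are related to adaptive interpolation \cite{BM} and to the characteristics and critical points of \cite{Mou,CM}. Unconditional free energy formulas are now known for non-convex spin glasses \cite{BCHIM} and for perceptrons \cite{OAI,CMp}. They concern product or spherical reference measures, and do not cover a min-max with arbitrary $f$ and $\cX$. We know of no proof of the theorem other than the original one.

Like the original, our theorem is conditional on the frame. The statement in \cite{Sto} is informal in places, so we spell out how we read its boundedness conventions (Section \ref{sec:prog}) and the frame (Section \ref{sec:stat}). One intermediate claim of \cite{Sto}, that the innermost overlap parameters tend to $1$, is false in general (Section \ref{sec:ex}). Our formula is that of \cite{Sto} when the claim holds, and remains valid when it fails.

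\section{Random linearly constrained programs}\label{sec:prog}

Let $m_i/n\to\alpha_i$ and $m=m_1+m_2\to\infty$. Both $f$ and $\cX$ may depend on $n$, and $\min,\max$ stand for $\inf,\sup$. Stack $A$ and $B$ into $G\in\mR^{m\times n}$ and put $\cY=\mR^{m_1}\times[0,\infty)^{m_2}$. Let $\cX_x$ and $\cY_y$ consist of the points of $\cX$ and $\cY$ with Euclidean norms $x$ and $y$. The value of (\ref{eq:prog}), called the \emph{random primal}, and its normalized fixed-norm version are
\[
\psi_{rp}=\min_{\bx\in\cX}\max_{\by\in\cY}\big(f(\bx)+\by^TG\bx\big),\qquad
\xi(x,y)=\frac1{\sqrt n}\min_{\bx\in\cX_x}\max_{\by\in\cY_y}\big(f(\bx)+\by^TG\bx\big).
\]
Here $x>0$ ranges over the norms for which $\cX_x\neq\emptyset$ for all large $n$, and $f$ is bounded below on each $\cX_x$.

In \cite{Sto} all optimizing quantities are taken to be bounded, and their norms are discretized. We use this convention in the following form.
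\begin{itemize}
\item[(B)] For each $\varepsilon>0$ there are a finite set $T_0$ of norms and a number $L_0$ with the following property. For every fixed finite set of norms $T\supseteq T_0$ and every fixed $L\ge L_0$, imposing $\|\bx\|\in T$ and $\|\by\|\le L$ changes $\psi_{rp}$ by at most $\varepsilon\sqrt n$ with probability tending to one.
\end{itemize}
Some such convention is needed, since no fixed $x$ detects optimizers of norm $1+1/n$. Also, \cite{Sto} only assumes that $\psi_{rp}$ is finite with probability tending to one. Accordingly, $\mE_G\psi_{rp}$ is taken over an event of such probability on which $\psi_{rp}/\sqrt n$ is bounded by a constant. This is the whole space when the bound is deterministic.

The violation of the constraints is measured by the convex $1$-Lipschitz function
\[
\rho(u)=\max\{\by^Tu:\ \by\in\cY,\ \|\by\|\le1\}.
\]
The convex hull of $\cY_y$ contains $\frac ym(1,\dots,1)$, whose norm is $y/\sqrt m$. Hence every point of $\cY$ of norm at most $y$ lies within $y/\sqrt m$ of this hull, and
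\begin{equation}\label{eq:hull}
0\le y\rho(u)-\max_{\by\in\cY_y}\by^Tu\le y\|u\|/\sqrt m .
\end{equation}
The norms $x,y>0$ stay fixed until Section \ref{sec:main}.

\subsection{Fully lifted interpolation}

Let $Z_1,\dots,Z_{r+1}$ be independent Gaussian vectors, called \emph{levels}, and let $\mE_k$ integrate over $Z_k$. Fix $c_1,\dots,c_r\ge0$ and $c_{r+1}=0$. The \emph{nested mean} of a function $F$ of $Z_j,\dots,Z_{r+1}$ is defined by
\begin{equation}\label{eq:nest}
F_{j-1}=F,\qquad F_k=\frac1{nc_k}\log\mE_k\,e^{nc_kF_{k-1}}\quad(j\le k\le r+1),\qquad \cN_j[F]=F_{r+1},
\end{equation}
where $F_k=\mE_kF_{k-1}$ if $c_k=0$. It is monotone, commutes with adding constants, and is additive over functions of independent families of variables. By H\"older's inequality it is convex.

The \emph{tilted law} $Q$ of $F$ has density $\prod_ke^{nc_k(F_{k-1}-F_k)}$. We write $Q[\cdot]$ for its expectation and $Q_k[\cdot]$ for its conditional expectation given $Z_{k+1},\dots,Z_{r+1}$. The chain rule and Jensen's inequality, applied level by level, give
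\begin{equation}\label{eq:chain}
\partial F_k=Q_k[\partial F],\qquad\qquad \cN_j[F']\ge\cN_j[F]+Q[F'-F].
\end{equation}
Here $\partial$ is the derivative in a parameter of $F$, and $F'$ is another function of the levels.

As in \cite{Sto}, the interpolation runs over finite sets. Let $Y\subseteq\cY_y$ be a finite $\delta$-net. Let $X\subseteq\cX_x$ be a finite set such that each $\bx\in\cX_x$ has an $\bx'\in X$ with $\|\bx-\bx'\|\le\delta$ and $f(\bx')\le f(\bx)+\delta\sqrt n$. Fix $c_1=\beta\ge1$. The free parameters are $\theta=(p_1,\dots,p_r,q_1,\dots,q_r,c_2,\dots,c_r)$, where
\[
1=p_0\ge p_1\ge\dots\ge p_{r+1}=0,\qquad 1=q_0\ge q_1\ge\dots\ge q_{r+1}=0 .
\]
Level $k$ consists of independent vectors $\bu^{(k)}\sim N(0,I_m/n)$ and $\bh^{(k)}\sim N(0,I_n/n)$, and level $r+1$ also contains $G$. Put
\[
\bu_j=\sum_{k=j}^{r+1}\sqrt{p_{k-1}-p_k}\,\bu^{(k)},\qquad \bh_j=\sum_{k=j}^{r+1}\sqrt{q_{k-1}-q_k}\,\bh^{(k)} .
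\]
For $t\in[0,1]$ define
\begin{align*}
D(\bx,\by)&=\frac{f(\bx)+\sqrt t\,\by^TG\bx}{\sqrt n}+\sqrt{1-t}\,\big(y\,\bh_1^T\bx+x\,\by^T\bu_1\big),\\
F&=\frac1{\beta n}\log\sum_{\bx\in X}\Big(\sum_{\by\in Y}e^{\beta nD(\bx,\by)}\Big)^{-1},\\
\Psi(t,\theta)&=(1-t)\frac{x^2y^2}2\sum_{k=1}^{r+1}c_k(p_{k-1}q_{k-1}-p_kq_k)-\cN_1[F].
\end{align*}
In the notation of \cite{Sto}, $\Psi$ is $-\psi_1$ with $s=-1$, inverse temperature $\beta\sqrt n$ and $\mathbf m_k=c_k/\beta$, after the scalars $u^{(4,k)}$ are integrated out. The choice $c_1=\beta$ is the limit $\mathbf m_1\to1$ taken there. As a function of $D$, $F$ has bounded derivatives of every positive order. Hence $\Psi$ is $C^1$ up to the boundary of its domain.

The vector $\gamma=-\nabla_DF$ is a probability distribution on $X\times Y$, and so is $\gamma_k=Q_k[\gamma]$. For a matrix $M$ indexed by two points $(\bx,\by),(\bx',\by')$ of $X\times Y$, put $\langle M\rangle_k=Q[\gamma_k^TM\gamma_k]$. The \emph{overlaps} are the matrices
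\[
R=\bx^T\bx'/x^2,\qquad S=\by^T\by'/y^2 .
\]
Operations on them are entrywise, and $M\cdot M'$ denotes the sum of the entrywise products.

\begin{theorem}\label{thm:diff}
For fixed $c$, the differential of $\Psi$ in $(t,p,q)$ is
\begin{equation}\label{eq:diff}
\dd\Psi=-\frac{x^2y^2}2\sum_{k=1}^r(c_k-c_{k+1})\,\Big\langle\,\dd\big[(1-t)(R-p_k)(S-q_k)\big]\Big\rangle_k .
\end{equation}
\end{theorem}

\begin{proof}
The contribution of levels $k+1,\dots,r+1$ to $D$ has covariance $x^2y^2\Sigma_k/n$, where $\Sigma_{r+1}=0$ and, for $0\le k\le r$,
\begin{equation}\label{eq:cov}
\Sigma_k=tRS+(1-t)(q_kR+p_kS)=RS-(1-t)(R-p_k)(S-q_k)+(1-t)p_kq_k .
\end{equation}
Regard $F_k$ as a function of this contribution. By (\ref{eq:chain}), $\nabla F_k=-\gamma_k$. Set
\begin{equation}\label{eq:H}
H_k=Q\big[\tfrac1n\nabla^2F_{k-1}+c_k\nabla F_{k-1}\nabla F_{k-1}^T\big]=Q\big[\tfrac1n\nabla^2F_k+c_k\nabla F_k\nabla F_k^T\big].
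\end{equation}
The second equality comes from differentiating (\ref{eq:nest}) twice. It shows that $H_k-H_{k+1}=(c_k-c_{k+1})Q[\gamma_k\gamma_k^T]$. Apply the Gaussian formula $\dd\,\mE g(Z)=\frac12\mE\nabla^2g(Z)\cdot\dd\,\mathrm{Cov}(Z)$ at each level and sum by parts:
\begin{equation}\label{eq:parts}
\frac2{x^2y^2}\,\dd\cN_1[F]=\sum_{k=1}^{r+1}H_k\cdot(\dd\Sigma_{k-1}-\dd\Sigma_k)
=H_1\cdot\dd\Sigma_0-\sum_{k=1}^r(c_k-c_{k+1})\langle\dd\Sigma_k\rangle_k .
\end{equation}

Since $c_1=\beta$, we have $H_1=Q[e^{-\beta nF}\nabla^2e^{\beta nF}]/(\beta n^2)$. The function $e^{\beta nF}$ is a sum over $\bx$ of functions of $D(\bx,\cdot)$. So $H_1$ is supported on pairs with $\bx=\bx'$, where $R=1$ and $\Sigma_0=S+1-t$. Adding a constant to $D$ subtracts it from $F$, so the entries of $H_1$ sum to $\beta$. Thus $H_1\cdot\dd\Sigma_0=c_1\,\dd(1-t)$.

Now insert (\ref{eq:cov}) into (\ref{eq:parts}). The terms free of $R$ and $S$ add up to the differential of
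\[
(1-t)\Big(c_1-\sum_{k=1}^r(c_k-c_{k+1})p_kq_k\Big)=(1-t)\sum_{k=1}^{r+1}c_k(p_{k-1}q_{k-1}-p_kq_k).
\]
They cancel the first term of $\Psi$, and (\ref{eq:diff}) remains.
\end{proof}

\subsection{Stationarization}\label{sec:stat}

We say that the \emph{frame holds at $(x,y)$} if, for some fixed $r$, one can choose for each $n$ a number $\beta$, nets $X,Y$ and an absolutely continuous path $\theta(t)$, $0\le t\le1$, as follows. As $n\to\infty$, we have $\beta\to\infty$, $\delta\to0$ and $\log(|X||Y|)=o(\beta n)$. In addition:
\begin{itemize}
\item[(F1)] \emph{The path is stationary:} $\nabla_\theta\Psi(t,\theta(t))=0$ for $0\le t<1$.
\item[(F2)] \emph{The overlaps decorrelate along it:}
\[
\Delta_n:=\int_0^1\sum_{k=1}^r(c_k-c_{k+1})\big(\langle RS\rangle_k-\langle R\rangle_k\langle S\rangle_k\big)\,\dd t\longrightarrow0 .
\]
\item[(F3)] \emph{Its starting point has a finite limit:} $\theta(0)\to\hat\theta(x,y)=(\hat p,\hat q,\hat c)$.
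\end{itemize}

Condition (F1) is the stationarity system of \cite{Sto}. Condition (F3) is its ground state scaling, in which $c_2,\dots,c_r$ stay constant as $\beta$ grows. It also fixes which stationary point of the dual is meant: as in the proof in \cite{Sto}, it is the one from which the path starts.

Condition (F2) is a weak form of overlap concentration. Indeed, the $k$th covariance is at most $\langle|R-\langle R\rangle_k|\rangle_k$ in absolute value. So if $R$ concentrates as $n\to\infty$ for fixed $\beta,\delta$ and bounded $c$, then (F2) holds once $\beta\to\infty$ and $\delta\to0$ slowly enough. The frame of \cite{StoB} is not restated in \cite{Sto}, but (F2) cannot be more restrictive than it. By (\ref{eq:exact}) below, given (F1), condition (F2) is \emph{necessary} for $\Psi$ to have the same limit at both ends of the path, which is what \cite[Theorem 2]{Sto} deduces from the frame.

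\begin{corollary}\label{cor:gap}
Under {\rm(F1)},
\[
\mE\,\xi(x,y)=\Psi(0,\theta(0))+\tfrac12x^2y^2\Delta_n+o(1).
\]
If {\rm(F3)} also holds, then $\langle R\rangle_1=p_1$ and $\langle S\rangle_1=q_1$ at $(0,\theta(0))$ for all large $n$.
\end{corollary}

\begin{proof}
By (\ref{eq:diff}), stationarity in $q_k$ and $p_k$ means
\[
(c_k-c_{k+1})(\langle R\rangle_k-p_k)=(c_k-c_{k+1})(\langle S\rangle_k-q_k)=0 .
\]
This gives the second claim, because $c_2(0)<\beta$ for large $n$. It also shows that $\partial_t\Psi$ is $x^2y^2/2$ times the integrand in (F2). Since $\nabla_\theta\Psi=0$ along the path,
\begin{equation}\label{eq:exact}
\Psi(1,\theta(1))-\Psi(0,\theta(0))=\tfrac12x^2y^2\Delta_n .
\end{equation}
At $t=1$ the function $F$ depends only on $G$, so $\Psi=-\mE F$. Finally, at $t=1$,
\[
|F+\xi(x,y)|\le\frac{\log(|X||Y|)}{\beta n}+\delta\Big(1+(x+y)\frac{\|G\|}{\sqrt n}\Big),
\]
and $\mE\|G\|\le\sqrt m+\sqrt n$.
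\end{proof}

\section{Passing to the random dual}

The \emph{fully lifted random dual} is
\begin{equation}\label{eq:dual}
\psi_{rd}(\theta,x,y)=\frac{x^2y^2}2\sum_{k=2}^{r+1}c_k(p_{k-1}q_{k-1}-p_kq_k)
-\cN_2\Big[-\min_{\bx\in\cX_x}\max_{\by\in\cY_{y\sqrt{q_1}}}\Big(\frac{f(\bx)}{\sqrt n}+y\,\bh_2^T\bx+x\,\by^T\bu_2\Big)\Big].
\end{equation}
The dual in \cite{Sto} is used at $p_1=q_1=1$. There it coincides with (\ref{eq:dual}), once the factor $\sqrt n$ produced by rescaling $\beta$ is restored in its exponent $D_{0,S,\infty}$. The factor $\sqrt{q_1}$ is our addition, and it introduces no new functional. For $q_1>0$, (\ref{eq:dual}) is the dual of \cite{Sto} with parameters $(p,q/q_1,c)$ and norms $(x,y\sqrt{q_1})$. For $q_1=0$ it is that dual at $y=0$.

Below, constants $C$ may depend on $x$, $y$, $r$ and on bounds for $m/n$ and $c_2,\dots,c_r$, but not on $n$ or $\beta$.

\subsection{Two properties of nested means}

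We use three classical facts.
\begin{itemize}
\item \emph{Pr\'ekopa's theorem} \cite{Pre}. If $g(w,s)$ is jointly concave, then $\log\int e^{g(w,s)}\dd w$ is concave in $s$.
\item \emph{The Brascamp--Lieb inequality} \cite{BL}. Under a density proportional to $e^{g(w)-\|w\|^2/2\sigma^2}$ with $g$ concave, every $1$-Lipschitz function has variance at most $\sigma^2$.
\item \emph{Herbst's form of the Gaussian log-Sobolev inequality} \cite[Section 5.1]{Led}. If $Z\sim N(0,I/n)$ and $g$ is $L$-Lipschitz, then the derivative of $c\mapsto\frac1{nc}\log\mE e^{ncg(Z)}$ lies in $[0,L^2/2]$.
\end{itemize}

\begin{lemma}\label{lem:nest}
{\rm(a)} Let $g,g'$ be $O(1)$-Lipschitz functions of $Z=(\bu^{(k)},\bh^{(k)})_{k\ge2}$ with $|g-g'|\le\varepsilon(1+\|Z\|)$, where $\varepsilon\le1$. Then $\cN_2[g]$ and $\cN_2[g']$, formed with bounded exponents $c$ and $c'$, differ by at most $C(\varepsilon+\|c-c'\|)$. In particular, $\psi_{rd}$ is continuous in $\theta$, uniformly in $n$.

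{\rm(b)} Let $g(u,s)$ be Lipschitz and jointly concave. Then $\cN_2[g(x\bu_2,s)]$ is concave in $s$. Under the corresponding tilted law, every $1$-Lipschitz function of $x\bu_2$ has variance at most $x^2/n$.
\end{lemma}

\begin{proof}
(a) Each step of (\ref{eq:nest}) preserves the Lipschitz bound. By Herbst's inequality, $\cN_2[g]$ is therefore $C$-Lipschitz in $c$. Comparing with $c=0$ gives $|\cN_2[g]-\mE g|\le C$, and the same holds for $g+\|Z\|$. Since $\mE\|Z\|\le C$, monotonicity and convexity give, for equal exponents,
\[
\cN_2[g']-\cN_2[g]\le\varepsilon+\varepsilon\big(\cN_2[g+\|Z\|]-\cN_2[g]\big)\le C\varepsilon .
\]
The roles of $g$ and $g'$ are symmetric.

(b) By Pr\'ekopa's theorem, the functions $g_k$ produced by (\ref{eq:nest}) are jointly concave. Under the tilted law, the partial sums of $x\bu_2$, taken from level $r+1$ downwards, form a Markov chain with kernels
\[
P_k(u,\dd w)\ \propto\ e^{nc_kg_{k-1}(w,s)-\|w-u\|^2/2\sigma_k^2}\,\dd w,\qquad \sigma_k^2=x^2(p_{k-1}-p_k)/n .
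\]
Levels with $\sigma_k=0$ are skipped. If $h$ is $1$-Lipschitz, its variance under $P_k(u,\cdot)$ is at most $\sigma_k^2$ by Brascamp--Lieb. Moreover $P_kh$ is again $1$-Lipschitz: its derivative in a unit direction $e$ is $\mathrm{Cov}(h(w),e^Tw)/\sigma_k^2\le1$. The law of total variance now bounds the variance by $\sum_k\sigma_k^2\le x^2/n$.
\end{proof}

\subsection{Removing the first level}

The function $\Psi(0,\cdot)$ has one more level than $\psi_{rd}$, and the exponent of that level diverges. We remove it by turning stationarity in $p_1$ into global optimality for a concave problem. Log-concavity has long been used for perceptrons \cite{ST}, and writing a norm as a minimum of quadratics is a device familiar from \cite{StoNeg}.

\begin{theorem}\label{thm:zero}
Under {\rm(F1)} and {\rm(F3)},
\[
\Psi(0,\theta(0))=\psi_{rd}(\hat\theta,x,y)+o(1).
\]
Moreover, $\Psi(0,\theta)\ge\psi_{rd}(\theta,x,y)-o(1)$ uniformly over bounded $\theta$ with the same $p_1,q_1$ as $\theta(0)$.
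\end{theorem}

\begin{proof}
Put $\chi=\beta x^2(1-p_1)$ and $\eta=y\sqrt{q_1}$. At $t=0$ we have $F=a(y\bh_1)-b(x\bu_1)$, where
\[
a(h)=\frac1{\beta n}\log\sum_{\bx\in X}e^{-\beta n(f(\bx)/\sqrt n+h^T\bx)},\qquad
b(u)=\frac1{\beta n}\log\sum_{\by\in Y}e^{\beta n\,\by^Tu}.
\]
Integrating out level $1$ adds $\beta x^2y^2(1-q_1)/2$ to $a$ and replaces $b$ by
\[
\varphi(u)=-\frac1{\beta n}\log\mE\,e^{-\beta n\,b(u+z)},\qquad z\sim N\Big(0,\frac\chi{\beta n}I_m\Big).
\]
From now on, functions of $u$ inside $\cN_2$ or $Q$ are evaluated at $x\bu_2$. We obtain
\begin{equation}\label{eq:split}
\Psi(0,\theta)=\frac{x^2y^2}2\sum_{k=2}^{r+1}c_k(p_{k-1}q_{k-1}-p_kq_k)-\cN_2[a(y\bh_2)]-\Big(\cN_2[-\varphi]-\frac{\chi\eta^2}2\Big).
\end{equation}
The function $a(h)$ is within $\log|X|/(\beta n)+\delta(1+\|h\|)$ of $-\min_{\cX_x}(f(\bx)/\sqrt n+h^T\bx)$. By Lemma \ref{lem:nest}(a) and (\ref{eq:hull}), it therefore suffices to prove
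\begin{equation}\label{eq:goal}
\cN_2[-\varphi]-\chi\eta^2/2=\cN_2[-\eta\rho]+o(1)
\end{equation}
at $\theta(0)$, and the inequality $\le$ at the other points $\theta$.

Let $K\subseteq\cY$ be the convex hull of $Y$. The function $\varphi$ is smooth, convex by Pr\'ekopa's theorem, and its gradient lies in $K$. At $\theta(0)$, Corollary \ref{cor:gap} and (\ref{eq:chain}) give
\begin{equation}\label{eq:key}
Q\big[\|\nabla\varphi\|^2\big]=y^2\langle S\rangle_1=\eta^2 .
\end{equation}

\emph{Upper bound.} For $\bv\in K$ we have $b(w)\ge\bv^Tw$, and hence $\varphi(u)\ge\bv^Tu-\chi\|\bv\|^2/2$. Put $\delta'=\delta+y/\sqrt m$. Every point of $\cY$ of norm at most $\eta$ is within $2\delta'$ of some $\bv\in K$ with $\|\bv\|\le\eta$. Indeed, if $\eta\ge\delta'$, multiply the point by $1-\delta'/\eta$ and take the nearest point of $K$, which is within $\delta'$ of the result. If $\eta<\delta'$, any such $\bv$ will do, and one exists by (\ref{eq:key}). Therefore
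\[
\varphi(u)\ge\eta\rho(u)-2\delta'\|u\|-\chi\eta^2/2 .
\]
This bound depends on $\theta$ only through $p_1,q_1$. With Lemma \ref{lem:nest}(a) it gives $\le$ in (\ref{eq:goal}).

\emph{Lower bound.} We first estimate the Legendre transform $\varphi^*$. For any $\bv$,
\[
e^{\beta n\chi\|\bv\|^2/2}\,\mE e^{-\beta ny\|\chi\bv+z\|}\ \ge\ \mE e^{-\beta ny\|z\|}\ \ge\ \beta^{-m}\,\mE e^{-ny\|z\|}\ \ge\ \beta^{-m}e^{-xy\sqrt{mn}} .
\]
The first step shifts $z$ and uses its symmetry, the second substitutes $z\mapsto z/\beta$, and the third is Jensen's inequality. Since $b(w)\le y\|w\|+\log|Y|/(\beta n)$, it follows that
\begin{equation}\label{eq:leg}
\varphi^*(\bv)\ge\chi\|\bv\|^2-\varphi(\chi\bv)\ge\frac\chi2\|\bv\|^2-\varepsilon_n,\qquad
\varepsilon_n=\frac{\log|Y|+m\log\beta+xy\sqrt{mn}}{\beta n}\to0 .
\end{equation}
For $s\in\mR$ define
\[
\varphi_s(u)=\max_{\bv\in K}\Big(\bv^Tu-\varphi^*(\bv)-\frac s2\big(\|\bv\|^2-\eta^2\big)\Big).
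\]
This is jointly convex in $(u,s)$, so $s\mapsto\cN_2[-\varphi_s]$ is concave by Lemma \ref{lem:nest}(b). At $s=0$ we have $\varphi_0=\varphi$, and the maximizer $\bv=\nabla\varphi(u)$ is unique. Hence $\partial_s\varphi_s|_{s=0}=(\eta^2-\|\nabla\varphi\|^2)/2$. By (\ref{eq:chain}) and (\ref{eq:key}), the concave function has derivative zero at $s=0$, so it is \emph{maximal} there.

Take $s=\tau-\chi$ with $\tau>0$. Since $\max_{\bv\in\cY}(\bv^Tu-\tau\|\bv\|^2/2)=\rho(u)^2/(2\tau)$, (\ref{eq:leg}) gives
\[
\varphi_s\le\frac{\rho^2}{2\tau}+\frac{\tau\eta^2}2-\frac{\chi\eta^2}2+\varepsilon_n .
\]
Let $Q'$ be the tilted law of $-\eta\rho$. Maximality and (\ref{eq:chain}) yield
\[
\cN_2[-\varphi]-\frac{\chi\eta^2}2+\varepsilon_n\ \ge\ \cN_2\Big[-\frac{\rho^2}{2\tau}-\frac{\tau\eta^2}2\Big]
\ \ge\ \cN_2[-\eta\rho]+Q'\Big[\eta\rho-\frac{\rho^2}{2\tau}-\frac{\tau\eta^2}2\Big].
\]
The supremum of the last term over $\tau$ is $\eta\big(Q'[\rho]-Q'[\rho^2]^{1/2}\big)\ge-\eta(\mathrm{Var}_{Q'}\rho)^{1/2}$. By Lemma \ref{lem:nest}(b) this is at least $-xy/\sqrt n$, which proves (\ref{eq:goal}).
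\end{proof}

\subsection{Stationarity of the limit}

The next lemma is not needed for the duality formula. It confirms that $\hat\theta$ solves the system by which \cite{Sto} describes it.

\begin{lemma}\label{lem:stat}
Assume {\rm(F1)} and {\rm(F3)}.

{\rm(a)} If $\hat q_1>0$, then $\hat p_1=1$.

{\rm(b)} Regard $\bar\psi=\lim_n\psi_{rd}$ as a function of $\vartheta=(p_k,q_k,c_k)_{2\le k\le r}$, with $p_1=\hat p_1$ and $q_1=\hat q_1$. If $\hat\vartheta$ is an interior point of the domain and $\bar\psi$ is differentiable there, then at $\hat\vartheta$
\begin{equation}\label{eq:system}
\frac{\partial\bar\psi}{\partial p_k}=\frac{\partial\bar\psi}{\partial q_k}=\frac{\partial\bar\psi}{\partial c_k}=0,\qquad 2\le k\le r .
\end{equation}
\end{lemma}

\begin{proof}
Both nested means in (\ref{eq:split}) have the form $\cN_2[g(\sum_k\sigma_kz_k)]$, where $g$ is $O(1)$-Lipschitz, $z_k\sim N(0,I_\ell/n)$ and $\ell\in\{m,n\}$. By Lemma \ref{lem:nest}(a), their derivatives in $(\sigma,c)$ are bounded by $C$.

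(a) Take $g=a$, so that $\sum_k\sigma_k^2=\eta^2$. As in (\ref{eq:parts}), the derivative in $\sigma_k$ is $\sigma_k\operatorname{tr}H_k$, with $H_k$ defined by (\ref{eq:H}) for $g$. By (\ref{eq:H}) and Jensen's inequality, $Q[\operatorname{tr}\nabla^2g_k]$ is nondecreasing in $k$. So
\[
\operatorname{tr}H_k\ge\tfrac1nQ[\operatorname{tr}\nabla^2a]=\beta\,Q\big[x^2-\|\nabla a\|^2\big]=\beta x^2(1-\langle R\rangle_1)=\chi .
\]
Hence $\chi\eta\le C$, and $1-p_1=O(1/\beta)$.

(b) Put $\lambda_k=1/(2c_k\sigma_k^2)$. With Lebesgue measure normalized by $(n/2\pi)^{\ell/2}$, step $k\le r$ of (\ref{eq:nest}) reads
\[
g_k(w)=\frac1{nc_k}\log\int e^{nc_k(g_{k-1}(w')-\lambda_k\|w'-w\|^2)}\dd w'-\frac{\ell\log\sigma_k}{nc_k}.
\]
By H\"older's inequality, $\frac1{nc}\log\int e^{nch}$ is jointly convex in $(1/c,h)$, and it is increasing in $h$. At step $r$, set $w=\sigma_{r+1}z_{r+1}$ and expand the square. It follows that the nested mean equals
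\[
V_n\big((1/c_k,\lambda_k)_{2\le k\le r},\,\lambda_r\sigma_{r+1}\big)-\frac\ell n\Big(\lambda_r\sigma_{r+1}^2+\sum_{k=2}^r\frac{\log\sigma_k}{c_k}\Big)
\]
with $V_n$ convex. The arguments of $V_n$ are smooth coordinates for $(\sigma,c)$, so $\nabla V_n$ is locally bounded, uniformly in $n$. Near $\hat\vartheta$, each nested mean thus lies above its tangent planes in $\vartheta$, up to a quadratic error that is uniform in $n$.

Freeze $p_1,q_1$ at their values in $\theta(0)$. By (\ref{eq:split}) and (F1),
\[
\Psi(0,\theta)\le\Psi(0,\theta(0))+C\|\theta-\theta(0)\|^2
\]
for $\vartheta$ near $\hat\vartheta$. The two parts of Theorem \ref{thm:zero} and Lemma \ref{lem:nest}(a) turn this into $\bar\psi(\vartheta)\le\bar\psi(\hat\vartheta)+C\|\vartheta-\hat\vartheta\|^2$, which implies (\ref{eq:system}).
\end{proof}

\subsection{Strong sfl random duality}\label{sec:main}

\begin{theorem}[{cf.\ \cite[Theorem 3]{Sto}}]\label{thm:main}
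Let $A$ and $B$ have independent standard normal entries, with $m_i/n\to\alpha_i$. Assume {\rm(B)} and the frame at every $(x,y)$. Let $\hat\theta(x,y)=(\hat p,\hat q,\hat c)$ be the point selected by the frame, which solves {\rm(\ref{eq:system})} in the sense of Lemma \ref{lem:stat}. Whenever the limits on the right exist,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{\mE_G\psi_{rp}}{\sqrt n}=\min_{x>0}\max_{y>0}\lim_{n\to\infty}\psi_{rd}\big(\hat p(x,y),\hat q(x,y),\hat c(x,y),x,y\big),
\end{equation}
and $\psi_{rp}/\sqrt n$ converges in probability to the same value. For fixed norms, {\rm(F1)} and {\rm(F3)} alone give
\begin{equation}\label{eq:slice}
\mE\,\xi(x,y)=\psi_{rd}(\hat\theta,x,y)+\tfrac12x^2y^2\Delta_n+o(1).
\end{equation}
\end{theorem}

\begin{proof}
Corollary \ref{cor:gap} and Theorem \ref{thm:zero} give (\ref{eq:slice}). Let $v(x,y)$ be the inner limit in (\ref{eq:main}). By (F2), $\mE\,\xi(x,y)\to v(x,y)$. Since $\xi(x,y)$ is $(xy/\sqrt n)$-Lipschitz in $G$, it also converges in probability. By (\ref{eq:hull}),
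\[
\frac1{\sqrt n}\min_{\bx\in\cX_x}\big(f(\bx)+y\rho(G\bx)\big)\longrightarrow v(x,y)\quad\text{in probability}.
\]
The left side is the normalized primal restricted to $\|\bx\|=x$ and $\|\by\|\le y$. In particular, $v$ is nondecreasing in $y$. For $T$ and $L$ as in (B), we conclude that
\[
\Big|\frac{\psi_{rp}}{\sqrt n}-\min_{x\in T}v(x,L)\Big|\le2\varepsilon
\]
with probability tending to one. As $L\to\infty$, the minimum increases to $\min_{x\in T}\max_yv(x,y)$, and $T$ may contain any prescribed norm. Thus $\psi_{rp}/\sqrt n\to\min_x\max_yv(x,y)$ in probability. Bounded convergence gives (\ref{eq:main}).
\end{proof}

\subsection{Non-homogeneous linear constraints}

\begin{corollary}
Consider the constraints $A\bx=\mathbf a$, $B\bx\le\mathbf b$, where $\mathbf g=-(\mathbf a,\mathbf b)$ is deterministic and $\|\mathbf g\|=O(\sqrt n)$. Theorem \ref{thm:main} holds with $f(\bx)$ replaced by $f(\bx)+\by^T\mathbf g$ in the primal, the interpolation and the dual.
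\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm:diff} does not use the form of the deterministic part of $D$. Elsewhere, the normalized arguments of $b$, $\varphi$ and $\rho$ are shifted by the bounded vector $\mathbf g/\sqrt n$. This preserves convexity and Lipschitz constants, and changes the error bounds only by constant factors.
\end{proof}

\subsection{An example}\label{sec:ex}

Let $f=0$, $m_2=0$, $r=1$, and let $\cX$ be the unit sphere. Take nets invariant under a change of sign, and the constant path $p_1=q_1=0$. Negating $\bx,\by,\bu^{(1)},\bh^{(1)}$ together leaves $D$ unchanged, so $\langle R\rangle_1=\langle S\rangle_1=0$. By (\ref{eq:diff}), (F1) holds. So does (F3), and $\psi_{rd}(\hat\theta,1,y)=0$.

If $\alpha_1>1$, Gordon's inequality gives $\mE\,\xi(1,y)\ge y(\sqrt{\alpha_1}-1)-o(1)$. Thus stationarity alone does not give fixed-norm duality, and the frame must include a condition such as (F2).

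If $\alpha_1<1$, then $G$ has a nontrivial kernel and $\xi(1,y)=0$. By (\ref{eq:slice}), (F2) holds as well. Yet $\hat p_1=\hat q_1=0$, whereas \cite{Sto} infers $p_1,q_1\to1$ from stationarity. At $p_1=q_1=1$ the dual tends to $y(\sqrt{\alpha_1}-1)$, which is the wrong fixed-norm value. This is why (\ref{eq:dual}) allows $q_1<1$.

\section{Connection with partially lifted and non-lifted RDT}

Theorem \ref{thm:diff} also gives the earlier one-sided bounds for fixed norms, with no frame. Take $r=2$, $p_1=q_1=1$, $p_2=q_2=0$, and fix $c_2\ge0$. For $\beta\ge c_2$,
\[
\partial_t\Psi=\frac{x^2y^2}2\Big((\beta-c_2)\big\langle(1-R)(1-S)\big\rangle_1+c_2\langle RS\rangle_2\Big)\ge0,
\]
because $R,S\le1$ and the matrix $RS$ is positive semidefinite. Level $1$ has no variance here, so Lemma \ref{lem:nest}(a) gives $\Psi(0,\theta)=\psi_{rd}(\theta,x,y)+o(1)$. Hence $\mE\,\xi(x,y)\ge\psi_{rd}(\theta,x,y)-o(1)$. This is the partially lifted bound of \cite{StoNeg}, and $c_2=0$ gives Gordon's bound.

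\section{Conclusion}

Given the frame, strong sfl random duality follows from the identity (\ref{eq:diff}) and one concavity argument. By (\ref{eq:slice}), the fixed-norm duality gap along a stationary path is the integrated covariance of the two overlaps. Verifying the frame for a particular $f$ and $\cX$ is a separate problem, which neither \cite{Sto} nor this paper solves in general.

\end{document}
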